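# A Short Proof of Indexability and the Closed-Form Whittle Index for Opportunistic Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider opportunistic access to independent two-state Markov channels with perfect sensing and discounted reward. Liu and Zhao showed that this restless bandit has optimal single-arm threshold policies, is indexable, and has a closed-form Whittle's index. We give a short, self-contained proof of all three results for every transition matrix and every discount factor in $[0,1)$. After a change of the subsidy parameter, the advantage of the passive action is a positive multiple of the value of a deterministic stopping problem. The threshold structure and indexability follow together, with no distinction between positively and negatively correlated channels and no evaluation of threshold policies. The closed form then follows by substitution into a single formula.**

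***Index Terms*—Opportunistic access, restless multi-armed bandit, Whittle's index, indexability, optimal stopping.**

## I. INTRODUCTION

A user shares its attention among $N$ independent Gilbert-Elliot channels, each of which alternates between a good and a bad state according to its own Markov chain. In every slot the user senses $M$ channels and is rewarded for those that are good. The other channels evolve unobserved. Sensing therefore serves two purposes: it earns a reward now, and it provides information for later slots.

### A. Restless Multi-armed Bandit Problem

Liu and Zhao [1] cast this problem as a restless bandit in the sense of Whittle [2]. Whittle's policy ranks the arms by the subsidy needed to make passivity optimal. The ranking is defined only if the arms are *indexable*, meaning that a larger subsidy never turns a passive state into an active one. The main results of [1] are the optimality of single-arm threshold policies, indexability, and a closed form for the index.

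The proofs appear in [3]. There, the threshold structure comes from convexity of the value function. The value function is then solved for in three ranges of the threshold for each sign of the channel correlation, and indexability is obtained by bounding the total discounted passive time. Le Ny, Dahleh and Feron [4] independently obtained indexability and the discounted index.

Later work has placed the result in more general frameworks. Niño-Mora [5] treats the channel model as an application of a verification theorem based on partial conservation laws, whose hypotheses are checked from the reward and work metrics of threshold policies (see also [6]). Mate *et al.* [7] derive indexability of collapsing bandits from the optimality of threshold policies, by an induction over belief states and limiting arguments.

### B. Contribution

**A direct proof of indexability.** We write down the solution of the single-arm optimality equation and verify it in a few lines. The reward-to-go of the active action is affine in the belief. Subtracting it leaves a deterministic stopping problem whose one-step reward is also affine, and rescaling that reward leaves a single parameter $z$. The stopping value is visibly increasing in $z$. The subsidy is recovered from the two beliefs $0$ and $1$, at which sensing reveals nothing, and it too increases with $z$. This gives indexability. The argument uses no convexity, no derivatives of the value function, no passive times and no general indexability theorem.

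**Whittle's index from one formula.** The index is a ratio of two stopping values, and each branch of the closed form is a substitution into this ratio. The three longest expressions of [1] come out in a shorter form. The Appendix checks that the two forms agree.

**Relation to earlier ideas.** The theorems are those of [1], [3], [4], and our contribution is the proof. The affinity of the active value, the comparison of the actions at beliefs $0$ and $1$, and the crossing time are all used in [3]. Our stopping problem is Gittins' calibration [8] applied to a deterministic reward sequence. Restart problems were linked to indices in [9], and restless bandits whose active action restarts the arm in a state-independent way were studied in [10]. In the present model the restart depends on the state. The change of parameter in Lemmas 2 and 3, which handles this dependence, is to our knowledge new.

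## II. PROBLEM FORMULATION

### A. Restless Multi-armed Bandit Formulation

Channel $i$ has bandwidth $B_i>0$. It moves to the good state with probability $p_{11}^{(i)}$ from the good state and $p_{01}^{(i)}$ from the bad state. The state of arm $i$ is the belief $\omega_i\in[0,1]$ that the channel is good. Activating (sensing) the arm earns $\omega_iB_i$ in expectation and reveals the channel state. The user activates $M$ arms per slot to maximize the expected total reward, discounted by $\beta\in[0,1)$.

Whittle's index depends on one arm only, so we drop the index $i$. We allow any $p_{01},p_{11}\in[0,1]$. An active arm moves to belief $p_{11}$ with probability $\omega$, and to $p_{01}$ otherwise. A passive arm moves to

$$\mathcal T(\omega)=p_{01}+\rho\,\omega,\qquad \rho=p_{11}-p_{01}.$$

Let $\omega_o=p_{01}/(1-\rho)$ be the stationary belief, with $\omega_o=0$ if $\rho=1$. Then $\omega_o$ and all values of $\mathcal T$ lie between $p_{01}$ and $p_{11}$, and

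$$\mathcal T^k(\omega)=\omega_o+\rho^k(\omega-\omega_o). \tag{1}$$

### B. Value Function

Suppose that a single arm earns a subsidy $m\in\mathbb R$ in each passive slot. Dividing all rewards by $B$, we may take $B=1$. For a bounded function $F$ on $[0,1]$, put

$$\begin{aligned}Q_0F(x)&=m+\beta F(\mathcal T(x)),\\ Q_1F(x)&=x+\beta\,[\,xF(p_{11})+(1-x)F(p_{01})\,].\end{aligned}$$

The only outside result we use is the basic theorem of discounted dynamic programming [11, Sec. 6.2]. It states that the value function $V_m$ is the unique bounded solution of

$$F=\max\{Q_0F,\;Q_1F\}, \tag{2}$$

and that the passive (respectively, active) action is optimal at $x$ exactly when $Q_0V_m(x)$ (respectively, $Q_1V_m(x)$) attains the maximum.

For every $F$, the function $Q_1F$ is affine. Also, since $\mathcal T(0)=p_{01}$ and $\mathcal T(1)=p_{11}$,

$$(Q_0F-Q_1F)(0)=m,\qquad (Q_0F-Q_1F)(1)=m-1. \tag{3}$$

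### C. Whittle's Index Policy

Let $U(m)=\{x:Q_0V_m(x)\ge Q_1V_m(x)\}$ be the set of beliefs at which passivity is optimal.

*Definition 1:* An arm is *indexable* if $U(m)$ grows monotonically from $\emptyset$ to $[0,1]$ as $m$ runs over $\mathbb R$. The bandit is indexable if all its arms are.

*Definition 2:* *Whittle's index* $W(\omega)$ of an indexable arm is the subsidy under which both actions are optimal at $\omega$. We show below that it is unique.

*Definition 3:* *Whittle's index policy* activates $M$ arms with the largest indices. The *myopic policy* activates $M$ arms with the largest $\omega_iB_i$.

## III. INDEXABILITY AND WHITTLE'S INDEX POLICY

The following statements are Theorems 1–3 and Corollary 1 of [1]. They hold for all $p_{01},p_{11}\in[0,1]$, $B>0$ and $\beta\in[0,1)$.

*Theorem 1:* For each subsidy $m$ there is an $\omega^*(m)\in\mathbb R$ such that activation is optimal when $\omega>\omega^*(m)$ and passivity is optimal when $\omega\le\omega^*(m)$.

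*Theorem 2:* The bandit is indexable.

*Theorem 3:* If $\omega\le\min\{p_{01},p_{11}\}$ or $\omega\ge\max\{p_{01},p_{11}\}$, then $W(\omega)=\omega B$. For $\omega$ strictly between $p_{01}$ and $p_{11}$, the index is as follows.

*Case 1:* $p_{11}\ge p_{01}$.

$$\frac{W(\omega)}{B}=\begin{cases}\dfrac{\omega}{1-\beta p_{11}+\beta\omega}, & \omega_o\le\omega<p_{11},\\[3mm] \dfrac{\omega+\beta\sigma}{1+\beta\sigma}, & p_{01}<\omega<\omega_o,\end{cases}$$

where

$$\sigma=(\omega-\omega_o)\frac{1-\beta^{L+1}}{1-\beta}+\omega_o\rho\,\frac{1-(\beta\rho)^{L+1}}{1-\beta\rho},\qquad L=\Big\lfloor\log_\rho\Big(1-\frac{\omega}{\omega_o}\Big)\Big\rfloor-1 .$$

*Case 2:* $p_{11}<p_{01}$.

$$\frac{W(\omega)}{B}=\begin{cases}\dfrac{\beta p_{01}+(1-\beta)\omega}{1+\beta(p_{01}-\omega)}, & \mathcal T(p_{11})\le\omega<p_{01},\\[3mm] \dfrac{\bar\omega}{1+\beta(p_{11}-\bar\omega)}, & \omega_o\le\omega<\mathcal T(p_{11}),\\[3mm] \dfrac{\omega}{1+\beta(p_{11}-\omega)}, & p_{11}<\omega<\omega_o,\end{cases}$$

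where

$$\bar\omega=\frac{\beta p_{01}+(1-\beta)\omega}{1-\beta\rho}.$$

*Corollary 1:* For identical channels, Whittle's index policy and the myopic policy coincide, up to the breaking of ties.

In the proofs we take $B=1$ and write $a^+=\max\{a,0\}$.

### A. A Deterministic Stopping Problem

For $z\in\mathbb R$ and $x\in[0,1]$, define

$$H_z(x)=\sup_{n\ge1}\ \sum_{k=0}^{n-1}\beta^k\big(z-\mathcal T^k(x)\big). \tag{4}$$

Separating the first term gives

$$H_z(x)=z-x+\beta H_z^+(\mathcal T(x)). \tag{5}$$

*Lemma 1:* $H_z(x)$ is continuous, strictly increasing in $z$, and strictly decreasing in $x$. For each $x$ it vanishes at exactly one value $z=\zeta(x)$, and $\zeta$ is strictly increasing.

*Proof:* The $n$th sum in (4) is affine in $(z,x)$. Its slope in $z$ lies in $[1,\frac1{1-\beta}]$. Its slope in $x$ is $-\frac{1-(\beta\rho)^n}{1-\beta\rho}$, which lies in $[-\frac{1+\beta}{1-\beta},-\frac{1-\beta}{1+\beta}]$. These bounds do not depend on $n$, so they also hold for the difference quotients of the supremum. All the claims follow. ∎

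By Lemma 1 we may define

$$K(z)=H_z(0)-H_z(1)>0,\qquad \mu(z)=\frac{H_z(0)}{K(z)}. \tag{6}$$

*Lemma 2:* For every $z\in\mathbb R$, under the subsidy $m=\mu(z)$,

$$Q_0V_m-Q_1V_m=H_z/K(z).$$

*Proof:* Write $H=H_z$ and $K=K(z)$, and put

$$\ell(x)=\sum_{k\ge0}\beta^k\Big(m-\frac{z-\mathcal T^k(x)}{K}\Big),\qquad F=\ell+\frac{H^+}{K}.$$

The function $\ell$ is affine and satisfies $m+\beta\ell(\mathcal T(x))=\ell(x)+(z-x)/K$. Together with (5), this gives

$$Q_0F=\ell+H/K.$$

By (6), $H(0)/K=m$ and $H(1)/K=m-1$. Comparing with (3), we see that $Q_1F$ and $\ell$ agree at $0$ and at $1$. Both are affine, so

$$Q_1F=\ell .$$

Hence $\max\{Q_0F,Q_1F\}=\ell+H^+/K=F$. Since $F$ is bounded, $F=V_m$, and subtracting the last two displays gives the claim. ∎

*Lemma 3:* $\mu$ is a strictly increasing bijection of $\mathbb R$.

*Proof:* The function $\mu$ is continuous. On $[\zeta(0),\zeta(1)]$ we have $\mu=a/(a+b)$, where $a=H_z(0)\ge0$ strictly increases and $b=-H_z(1)\ge0$ strictly decreases. So $\mu$ strictly increases there.

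For $z\le\zeta(0)$ we have $H_z\le0$ on $[0,1]$, and (5) gives $H_z(x)=z-x$. For $z\ge\zeta(1)$ we have $H_z\ge0$ on $[0,1]$, and iterating (5) gives $H_z(x)=\sum_{k\ge0}\beta^k(z-\mathcal T^k(x))$. On each of these half-lines $K$ is constant, so $\mu$ is affine with positive slope. ∎

### B. Threshold Structure and Indexability

*Proof of Theorems 1 and 2 and Corollary 1:* Given $m$, let $z=\mu^{-1}(m)$. By Lemmas 2, 1 and 3, in that order, the four numbers

$$(Q_0V_m-Q_1V_m)(\omega),\qquad H_z(\omega),\qquad z-\zeta(\omega),\qquad m-\mu(\zeta(\omega))$$

have the same sign. Thus both actions are optimal at $\omega$ for exactly one subsidy, namely

$$W(\omega)=\mu(\zeta(\omega)), \tag{7}$$

and $U(m)=\{\omega:W(\omega)\le m\}$.

The function $W$ is strictly increasing, and $W(0)=0$ and $W(1)=1$ by (6). So $U(m)$ grows from $\emptyset$ to $[0,1]$, which is Theorem 2. The set $U(m)=\{H_z\ge0\}$ is either empty or an interval $[0,\omega^*(m)]$, by Lemma 1. Taking $\omega^*(m)=-1$ in the former case gives Theorem 1. Finally, identical channels share one strictly increasing $W$, so ordering them by index is the same as ordering them by belief. ∎

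### C. Whittle's Index in Closed-Form

*Proof of Theorem 3:* Fix $\omega$, and let $z=\zeta(\omega)$ and $H=H_z$. By (5)–(7),

$$W(\omega)=\frac{z+\beta H^+(p_{01})}{1+\beta H^+(p_{01})-\beta H^+(p_{11})}. \tag{8}$$

We have $H(x)\ge0$ for $x\le\omega$, and $H^+(x)=0$ for $x\ge\omega$. Iterating (5) therefore gives

$$H^+(x)=\sum_{0\le k<\tau(x)}\beta^k\big(z-\mathcal T^k(x)\big),\qquad \tau(x)=\inf\{k\ge0:\mathcal T^k(x)>\omega\}, \tag{9}$$

with $\inf\emptyset=\infty$.

If $\omega\le\omega_o$, then $\mathcal T(\omega)\ge\omega$, so (5) gives $0=H(\omega)=z-\omega$. That is, $z=\omega$.

If $\omega\ge\omega_o$, then $\tau(\omega)=\infty$ by (1), so (9) gives $0=\sum_{k\ge0}\beta^k(z-\mathcal T^k(\omega))$. That is, $z=\bar\omega$. Subtracting this vanishing sum from (9) shows that

$$H^+(x)=h(x):=\frac{\omega-x}{1-\beta\rho}\qquad\text{whenever }\tau(x)=\infty .$$

The ingredients of (8) are now as follows.

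| Region | $z$ | $H^+(p_{01})$ | $H^+(p_{11})$ |
|---|---|---|---|
| $\omega\le\min\{p_{01},p_{11}\}$ | $\omega$ | $0$ | $0$ |
| $\omega\ge\max\{p_{01},p_{11}\}$ | $\bar\omega$ | $h(p_{01})$ | $h(p_{11})$ |
| Case 1, $\omega_o\le\omega<p_{11}$ | $\bar\omega$ | $h(p_{01})$ | $0$ |
| Case 1, $p_{01}<\omega<\omega_o$ | $\omega$ | $\sigma$ | $0$ |
| Case 2, $\mathcal T(p_{11})\le\omega<p_{01}$ | $\bar\omega$ | $0$ | $h(p_{11})$ |
| Case 2, $p_{11}<\omega<\mathcal T(p_{11})$ | $\omega$ if $\omega<\omega_o$, else $\bar\omega$ | $0$ | $z-p_{11}$ |

Each zero entry belongs to a belief that is at least $\omega$. The other entries are justified as follows.

- In row 2, no value of $\mathcal T$ exceeds $\omega$, so $\tau(p_{01})=\tau(p_{11})=\infty$.
- In Case 1, $\mathcal T^k(p_{01})=\omega_o(1-\rho^{k+1})\le\omega_o$. In row 3 this gives $\tau(p_{01})=\infty$. In row 4, where necessarily $0<\rho<1$, it gives $\tau(p_{01})=L+1$, and summing (9) yields $\sigma$.
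- In Case 2, $\mathcal T$ is decreasing and at least $p_{11}$, so it maps $[p_{11},\mathcal T(p_{11})]$ into itself, and $\omega_o\le\mathcal T(p_{11})\le p_{01}$. Hence $\tau(p_{11})=\infty$ in row 5. In row 6, $\tau(p_{11})=1$.

Substituting each row into (8), and using $\bar\omega+\beta h(p_{01})=\omega/(1-\beta\rho)$ in rows 2 and 3, gives the stated expressions. ∎

## IV. EXAMPLES

Take $\beta=1/2$, $B=1$ and $\omega=1/3$, and consider two channels with $\omega_o=1/2$. For both, $\zeta(\omega)=1/3$.

For $(p_{01},p_{11})=(1/4,3/4)$ we have $H^+(p_{01})=1/12$ and $H^+(p_{11})=0$, so (8) gives $W=9/25$. Under this subsidy $Q_1V_m(x)=(10+32x)/25$, and both actions are worth $62/75$ at $\omega$.

For $(p_{01},p_{11})=(3/4,1/4)$ the two stopping values are exchanged, so $W=8/23$. Under this subsidy $Q_1V_m(x)=(72+96x)/115$, and both actions are worth $104/115$ at $\omega$.

If the belief of the second channel is raised to $0.34$, its index becomes $68/191$, which is still below $9/25$. The myopic policy then prefers the second channel, while Whittle's index policy prefers the first. Corollary 1 therefore does not extend to non-identical channels.

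## V. CONCLUSION

For a perfectly sensed two-state channel with discounted reward, the single-arm subsidy problem is a deterministic stopping problem under an increasing change of parameter. This one fact yields the threshold structure, indexability and the closed-form index. The proof uses the fact that an affine function of the belief is determined by its values at the two beliefs where sensing is uninformative. We make no claim for channels with more states or with sensing errors.

## APPENDIX: AGREEMENT WITH THE EXPRESSIONS OF [1]

Three branches of Theorem 3 are written differently in [1]. We check here that they are the same functions. This algebra is not needed for the proofs above. Write $p=p_{01}$, $q=p_{11}$ and $B=1$.

*Case 1, $p<\omega<\omega_o$.* Let $n=L+1$ be the crossing time $\tau(p)$, and put

$$t=\mathcal T^n(p),\quad u=1-\beta q,\quad y=\omega-\beta\mathcal T(\omega),\quad G=u(1-\beta^{n+1})+(1-\beta)\beta^{n+1}t.$$

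The expression in [1] is

$$\frac{y+C(1-\beta)\beta(u-y)}{u-A(1-\beta)\beta(u-y)},\qquad A=\frac{u(1-\beta^n)}{(1-\beta)G},\qquad C=\frac{\beta^nt}{G}.$$

Multiplying the numerator and denominator by $G/u$ turns it into

$$\frac{\nu}{\nu+(1-\beta)(u-y)},\qquad \nu=y(1-\beta^{n+1})+(1-\beta)\beta^{n+1}t.$$

Here $u-y=(1-\beta\rho)(1-\omega)$. Moreover, $\omega+\beta\sigma=\sum_{k=0}^n\beta^k(\omega-\mathcal T^k(0))$. Using the identity $(1-\beta\rho)(\omega-x)=y-(x-\beta\mathcal T(x))$, this sum telescopes, and we get $\nu=(1-\beta)(1-\beta\rho)(\omega+\beta\sigma)$. The expression thus equals $(\omega+\beta\sigma)/(1+\beta\sigma)$.

*Case 2, $q<\omega<\mathcal T(q)$.* Put $s=1-\beta(1-p)$ and

$$\Delta=s-\beta^2(1-\beta)\mathcal T(q)-\beta^3p=(1-\beta)(1+\beta q)(1-\beta\rho).$$

The constants of [1] are $D=s/\Delta$ and $E=(\beta(1-\beta)\mathcal T(q)+\beta^2p)/\Delta$, so that $1+\beta E=D$. Both expressions in [1] have the form

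$$\frac{(1-\beta)(1+\beta E)\,v}{s-D(1-\beta)\beta v},$$

with $v=\beta p+(1-\beta)\omega$ for $\omega\ge\omega_o$, and $v=\beta p+\omega-\beta\mathcal T(\omega)$ for $\omega<\omega_o$. In both ranges $v=(1-\beta\rho)z$, with $z$ as in the last row of the table. Hence $(1-\beta)Dv=sz/(1+\beta q)$, and the expression equals $z/(1+\beta(q-z))$.
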